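# The Reflection Dimension of Crystallographic Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Folding space into the chamber of an affine reflection group makes any continuous function symmetric without creating seams. Lin et al. (2026) extended this construction to every crystallographic group of dimension $n\le 3$ by finding a reflection supergroup, and showed that such a supergroup need not exist when $n>3$. We determine how many dimensions are needed to restore it. If $n=\sum_k\varepsilon_k2^k$ in binary, the least $N$ such that every $n$-dimensional crystallographic group embeds in an affine reflection group of $\mathbb R^N$ is

$$\sum_k\varepsilon_k\beta_k+O(1),\qquad \beta_k=2^k\prod_{i=1}^{k-1}(2^i+1).$$

For large $n=2^k$ it is exactly $\beta_k\sim 2.384\ldots\cdot n^{(1+\log_2n)/2}$, half the kissing number of the Barnes–Wall lattice. The same formula gives the worst-case dimension of a CAT(0) cube complex on which a crystallographic group acts properly. Both results follow from an optimal bound on the shortest orbit of a finite rational matrix group.

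## 1. Introduction

Ornaments, crystals and lattice materials are described by functions invariant under a crystallographic group $G$. When $G$ is generated by reflections, such functions are easy to parameterize: fold the query point into a chamber and evaluate any continuous function there. Lin et al. (2026) reduce other groups to this case. They place $G$ inside an affine reflection group $W_a$ and combine $W_a$-invariant coefficients with fixed $G$-invariant bases.

However, they also prove that in each dimension $n>3$ some group has no such supergroup. This leaves open how serious the obstruction is. Their basic counterexample is repaired by adding one coordinate. At the other extreme, the general construction of Hagen (2014) uses up to $n|P(G)|$ coordinates, and the point group $P(G)$ can have order $2^nn!$.

We determine the worst-case number of coordinates up to an additive constant. It is $n^{\frac12\log_2n+O(1)}$, which is far below exponential but above every polynomial. Already in dimension $16$, one group needs at least $2160$ coordinates.

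The main step is a theorem on finite matrix groups. For large $k$, every finite subgroup of $\mathrm{GL}(n,\mathbb Q)$ with $n<2^{k+1}$ has a nonzero orbit no longer than the set of minimal vectors of the $2^k$-dimensional Barnes–Wall lattice. This bound is attained. The upper bound uses the classification of finite simple groups, while the lower bound is elementary.

**Organization.** Section 2 fixes notation. Section 3 states the embedding criterion and the dimension formula, and Section 4 states the orbit theorem. Appendix A discusses earlier work. Appendices B–F contain the proofs.

## 2. Preliminaries

**Crystallographic groups.** A crystallographic group $G$ is a discrete cocompact group of isometries of $\mathbb R^n$. Its translations form a lattice $T(G)$, and its linear parts form a finite **point group** $P(G)$. In a lattice basis, $P(G)\le\mathrm{GL}(n,\mathbb Q)$. Every finite subgroup of $\mathrm{GL}(n,\mathbb Q)$ preserves a lattice and an inner product, and so arises in this way up to conjugacy.

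**Affine reflection groups.** These are the crystallographic groups generated by reflections. With a suitable origin, such a group in $\mathbb R^N$ is $W_a=T(W_a)\rtimes W$, where $W$ is a Weyl group of rank $N$. Every Weyl group occurs (Humphreys, 1990, Ch. 4). The main example is $\mathbb Z^N\rtimes W(B_N)$, where $W(B_N)$ consists of the signed permutation matrices. Its fold replaces each coordinate by its distance to $\mathbb Z$ and then sorts.

**Functions and orbits.** We write $C_G(\mathbb R^n)$ for the continuous $G$-invariant real functions. A **line** is a one-dimensional subspace. Logarithms have base $2$.

**Barnes–Wall numbers.** For $k\ge0$, put

$$\beta_k=2^k\prod_{i=1}^{k-1}(2^i+1).$$

The first values are $1,2,12,120,2160,73440$. For $k\geq1$, the Barnes–Wall lattice in dimension $2^k$ has $2\beta_k$ minimal vectors. The ratio $\beta_k/2^k$ is nondecreasing and unbounded, and

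$$\beta_k\ge2^{k(k+1)/2},\qquad \beta_k=(2^k+2)\beta_{k-1}\quad(k\ge2).\tag{1}$$

## 3. Reflection Dimension

### 3.1. Slices of Affine Reflection Groups

**Example 3.1 (One additional coordinate).** Let $\Lambda=\{y\in\mathbb Z^5:\sum y_i=0\}$, and let $G=\Lambda\rtimes(\{\pm1\}\times S_5)$ act on the hyperplane spanned by $\Lambda$. By Lin et al. (2026, App. B.4), $G$ has no reflection supergroup in dimension four. It is nevertheless a subgroup of $\mathbb Z^5\rtimes W(B_5)$, and its original action is the restriction to an invariant slice of $\mathbb R^5$.

The example suggests lifting the query point by an affine map $J:\mathbb R^n\to\mathbb R^N$ before folding. This gives representations

$$f(x)=\sum_{i=1}^r h_i(Jx)\,\eta_i(x),\qquad h_i\in C_{W_a}(\mathbb R^N).\tag{2}$$

Three questions arise. (i) **Existence:** Which groups $W_a$ make (2) invariant and expressive? (ii) **Dimension:** How large must $N$ be? (iii) **Construction:** Where does the lift $J$ come from?

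The first question has an algebraic answer.

**Theorem 3.2.** *Let $G$ be a crystallographic group in $\mathbb R^n$, and let $W_a$ be an affine reflection group in $\mathbb R^N$ with Weyl group $W$. The following are equivalent.*

1. *$G$ is isomorphic to a subgroup of $W_a$.*
2. *There are an injective affine map $J:\mathbb R^n\to\mathbb R^N$ and an injective homomorphism $\phi:G\to W_a$ with $J\circ g=\phi(g)\circ J$ for all $g\in G$.*
3. *There are an affine map $J$ and finitely many $\eta_i\in C_G(\mathbb R^n)$ such that $h\circ J$ is $G$-invariant for every $h\in C_{W_a}(\mathbb R^N)$, and the functions (2) are uniformly dense in $C_G(\mathbb R^n)$.*
4. *There is an injective linear map $J_0:\mathbb R^n\to\mathbb R^N$ such that*

$$\text{for every }A\in P(G)\text{ there is }w\in W\text{ with }J_0A=wJ_0.\tag{3}$$

The **reflection dimension** $N(G)$ is the least $N$ for which these conditions hold for some $W_a$. The **cubical dimension** $N_\square(G)$ is the least dimension of a CAT(0) cube complex on which $G$ acts properly by cubical automorphisms.

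**Proposition 3.3.** *$N_\square(G)$ is the least $N$ for which condition 4 holds with $W=W(B_N)$. In particular, $N(G)\le N_\square(G)$.*

### 3.2. General Theory in $\mathbb R^n$

Let $N(n)$ and $N_\square(n)$ be the maxima of these quantities over all $n$-dimensional crystallographic groups, with $N(0)=N_\square(0)=0$. In this notation, Lin et al. proved that $N(n)=n$ exactly when $n\le3$. Our main result answers the second question.

**Theorem 3.4 (Dimension formula).** *There is an absolute constant $k_*$ such that, for all $k\ge k_*$ and $0\le m<2^k$,*

$$N(2^k+m)=\beta_k+N(m),\qquad N_\square(2^k+m)=\beta_k+N_\square(m).$$

*Consequently, if $n=\sum_k\varepsilon_k2^k$ with $\varepsilon_k\in\{0,1\}$, then*

$$N(n)=\sum_k\varepsilon_k\beta_k+O(1),\qquad N_\square(n)=\sum_k\varepsilon_k\beta_k+O(1).$$

*The error terms depend only on $n$ modulo $2^{k_*}$ and vanish when $2^{k_*}$ divides $n$. The lower bound $N(2^k)\ge\beta_k$ holds for every $k\ge4$.*

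## 4. Construction of the Lift

Suppose that $P(G)$ permutes a spanning set of linear forms $\pm\omega_1,\dots,\pm\omega_N$. Then $J_0=(\omega_1,\dots,\omega_N)$ satisfies (3) with $W=W(B_N)$. Small lifts therefore come from short orbits, and the following theorem supplies them.

**Theorem 4.1 (Shortest orbits).**

(a) *There is an absolute constant $k_0$ such that, for $k\ge k_0$ and $1\le n<2^{k+1}$, every finite subgroup of $\mathrm{GL}(n,\mathbb Q)$ has an orbit of at most $\beta_k$ lines in $\mathbb Q^n$.*

(b) *For every $k\ge1$, some finite subgroup of $\mathrm{GL}(2^k,\mathbb Q)$ is irreducible over $\mathbb R$ and has at least $2\beta_k$ elements in the orbit of every nonzero real vector.*

The stabilizer of a real line in a finite group acts on that line by $\pm1$. Hence (b) shows that (a) is optimal.

The group in (b) is the complex Clifford group on $k-1$ qubits, viewed over $\mathbb Q$. To prove (a), we first obtain a bound with the correct leading exponent over $\mathbb C$. That argument gives a strictly smaller exponent for every basic type of group except normalizers of extraspecial $2$-groups. We then count exactly in this remaining case.

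## 5. Conclusion

Reflection folding with fixed bases extends to all crystallographic groups once the input is lifted, and Theorem 3.4 gives the optimal worst-case dimension of the lift. We have not computed the threshold $k_*$, so the formula leaves a finite initial range of values undetermined. We also make no claim about the least number $r$ of bases in (2).

## References

Aschbacher, M. *Finite Group Theory*, 2nd ed. Cambridge University Press, 2000.

Barnes, E. S. and Wall, G. E. Some extreme forms defined in terms of Abelian groups. *J. Austral. Math. Soc.* 1, 1959.

Bridson, M. R. On the semisimplicity of polyhedral isometries. *Proc. Amer. Math. Soc.* 127, 1999.

Bridson, M. R. and Haefliger, A. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

Collins, M. J. On Jordan's theorem for complex linear groups. *J. Group Theory* 10, 2007.

Conway, J. H. and Sloane, N. J. A. *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, 1999.

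Hagen, M. F. Cocompactly cubulated crystallographic groups. *J. London Math. Soc.* 90, 2014. arXiv:1202.4462.

Heath, J. B. Representation dimensions of algebraic tori and symmetric ranks of $G$-lattices. Preprint.

Hoda, N. Crystallographic Helly groups. arXiv:2010.07407, 2020.

Humphreys, J. E. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.

Kleidman, P. and Liebeck, M. *The Subgroup Structure of the Finite Classical Groups*. Cambridge University Press, 1990.

Landazuri, V. and Seitz, G. M. On the minimal degrees of projective representations of the finite Chevalley groups. *J. Algebra* 32, 1974.

Lin, N., Chen, L., Chen, H., Cen, J., Li, C., Huang, W. and Sun, H. Planar symmetric pattern generation. *ICML*, 2026. arXiv:2606.02073.

Nebe, G., Rains, E. M. and Sloane, N. J. A. The invariants of the Clifford groups. *Des. Codes Cryptogr.* 24, 2001.

Tiep, P. H. The $\alpha$-invariant and Thompson's conjecture. *Forum Math. Pi* 4, 2016.

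Wise, D. T. and Woodhouse, D. J. A cubical flat torus theorem and the bounded packing property. *Israel J. Math.* 217, 2017.

Woodhouse, D. J. A generalized axis theorem for cube complexes. *Algebr. Geom. Topol.* 17, 2017.

## A. Background

**Reflection supergroups.** The representation (2) with $N=n$ is due to Lin et al. (2026), who prove its density in $L^2$. They also reduce the existence of a supergroup to a question about the rational class of the point group. Theorem 3.2 adapts that reduction to $N\ge n$.

**Cubulation.** Hagen (2014) proves that a crystallographic group is cocompactly cubulated exactly when its point group is conjugate into $W(B_n)$. His Lemma 5.1 gives $N_\square(G)\le n|P(G)|$, and is the closest earlier result to Theorem 3.4 that we know. Hoda (2020) proves a related characterization of Helly groups. The proof of Proposition 3.3 uses the standard analysis of hyperplanes crossing a flat, as in Wise and Woodhouse (2017); see also Woodhouse (2017).

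**Finite linear groups.** The reduction to primitive groups and their generalized Fitting subgroups is classical. Collins (2007) uses it to find the optimal constant in Jordan's theorem. Tiep (2016) uses the classification to bound degrees of semi-invariants, which does not bound orbit lengths from above. Heath studies invariant sets that generate a lattice over $\mathbb Z$, and these can be exponentially large. Our sets need only span over $\mathbb Q$. The use of characters of an abelian unipotent subgroup in Appendix D comes from Landazuri and Seitz (1974).

**Clifford groups.** The lattices of Barnes and Wall (1959), their kissing numbers, and their relation to Clifford groups and stabilizer states are well known; see Nebe et al. (2001). We also need the fact that no Clifford orbit is shorter than the orbit of stabilizer states, and we prove it in Appendix C.

## B. Embedding and Decomposition

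### B.1. Proof of Theorem 3.2

The implication $2\Rightarrow1$ is immediate.

**$1\Rightarrow4$.** Let $\phi:G\to W_a$ be injective. The lattice $T(G)\cap\phi^{-1}(T(W_a))$ has finite index in $T(G)$ and is normal in $G$. On it, $\phi$ is an injective homomorphism of lattices, so it extends to an injective linear map $J_0$. Conjugation by $g\in G$ gives (3), with $w$ the linear part of $\phi(g)$.

**$4\Rightarrow2$.** Let $\Phi_0$ be the set of roots orthogonal to the image of $J_0$. The pointwise stabilizer of this image in $W$ is the Weyl group $W_0$ of $\Phi_0$, and $W_0$ acts simply transitively on the positive systems of $\Phi_0$ (Humphreys, 1990, §§1.8, 1.12).

Fix a positive system. For $A\in P(G)$, the elements $w$ in (3) preserve $\Phi_0$ and form a coset of $W_0$. Exactly one of them preserves the positive system; call it $\sigma(A)$. Uniqueness makes $\sigma:P(G)\to W$ a homomorphism.

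In lattice coordinates, the linear equations $JA=\sigma(A)J$ have rational coefficients. They have an injective real solution, and hence an injective rational solution $J$. Choose the origin so that all translation parts of elements of $G$ lie in $|P(G)|^{-1}T(G)$, which is possible by Lin et al. (2026, App. B.2). Scale $J$ so that it maps this lattice into $T(W_a)$.

For $g(x)=Ax+a$, define $\phi(g)(y)=\sigma(A)y+Ja$. This is a homomorphism into $W_a$, and $Jg=\phi(g)J$. It is injective because $J$ is.

**$4\Rightarrow3$.** Use the map $J$ just constructed. Then $h\circ J$ is $G$-invariant whenever $h$ is $W_a$-invariant. Let $\mathcal R$ be the algebra of functions $h\circ J$, where $h$ is a real $W_a$-invariant trigonometric polynomial.

By Noether's finiteness theorem, these $h$ form a finitely generated algebra, over which the trigonometric polynomials with period lattice $T(W_a)$ form a finite module. Thus $\mathcal R$ is Noetherian, and the pullbacks of all such complex trigonometric polynomials form a finite $\mathcal R$-module. Since $J$ is injective, their frequencies have finite index in the reciprocal lattice of $T(G)$. Hence all trigonometric polynomials with period lattice $T(G)$ form a finite $\mathcal R$-module.

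The real $G$-invariant ones form a submodule, so they have finitely many generators $\eta_1,\dots,\eta_r$. Each of them is therefore of the form (2). They are uniformly dense in $C_G(\mathbb R^n)$, by the Stone–Weierstrass theorem and averaging over $G/T(G)$.

**$3\Rightarrow4$.** Continuous invariant functions separate $W_a$-orbits. For fixed $g\in G$, the affine subspaces $\{x:Jgx=wJx\}$, with $w\in W_a$, therefore cover $\mathbb R^n$. There are countably many, so one is all of $\mathbb R^n$. Taking linear parts gives (3) for the linear part $J_0$ of $J$.

Suppose that $J_0v=0$ with $v\ne0$. On $\mathbb Rv$, every function (2) is a linear combination of $\eta_1,\dots,\eta_r$. This line contains $r+1$ points in distinct $G$-orbits, where functions in $C_G(\mathbb R^n)$ can take arbitrary values. This contradicts density. ∎

### B.2. Proof of Proposition 3.3

If condition 4 holds for $W(B_N)$, then $G$ embeds in $\mathbb Z^N\rtimes W(B_N)$. That group acts properly on the standard cubulation of $\mathbb R^N$.

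Conversely, let $G$ act properly on an $N$-dimensional CAT(0) cube complex. The action is semisimple (Bridson, 1999). By the flat torus theorem, $G$ acts cocompactly on an invariant convex flat $F\cong\mathbb R^n$ (Bridson and Haefliger, 1999, Cor. II.7.2). The linear part of this action is equivalent to $P(G)$, since both are given by conjugation on a finite-index translation subgroup.

Consider a hyperplane of the complex that strictly separates two points of $F$. Its closed halfspaces meet $F$ in two proper closed convex sets that cover $F$. Such sets are Euclidean halfspaces with opposite unit normals. In particular, the hyperplane contains an affine hyperplane of $F$ with these normals.

Two such hyperplanes with nonparallel normals intersect, and at most $N$ hyperplanes can cross pairwise. So there are at most $N$ pairs of normals, and $G$ permutes them. They span, because any two sufficiently distant points of $F$ are strictly separated by a hyperplane. Take one normal from each pair as a coordinate of $J_0$, and add zero coordinates if necessary. ∎

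## C. Orbits of the Clifford Group

Put

$$X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad H=\frac1{1+\mathrm i}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

The **Pauli group** $E_j$ acts on $(\mathbb C^2)^{\otimes j}$. It is generated by the scalar $\mathrm i$ and by $X,Z$ on each tensor factor. Representatives of $E_j$ modulo scalars form an orthogonal basis of the matrix algebra, so $E_j$ is irreducible.

Let $\mathcal C_j$ consist of the unitary matrices over $\mathbb Q(\mathrm i)$ that normalize $E_j$ and have determinant in $\{\pm1,\pm\mathrm i\}$. An element centralizing $E_j$ is a scalar, and the determinant condition allows only finitely many scalars. Hence $\mathcal C_j$ is finite.

For $j\ge1$, this group contains $E_j$, the permutations of the tensor factors, and

$$H\otimes I,\qquad \operatorname{diag}(g,g)\quad(g\in\mathcal C_{j-1}),\qquad \operatorname{diag}(I,Q)\quad(Q\in E_{j-1}).\tag{4}$$

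For the last family, use that $Q^2=\pm I$ and that Pauli matrices commute up to sign. These elements include the Hadamard, phase and controlled-NOT gates, which induce $\mathrm{Sp}_{2j}(2)$ on $E_j/\langle\mathrm i\rangle$ (see Nebe et al., 2001). Thus $\mathcal C_j$ is transitive on nonscalar Pauli matrices modulo scalars.

**Lemma C.1.** *Every orbit of $\mathcal C_j$ on complex lines has at least $s_j=2^j\prod_{i=1}^j(2^i+1)$ elements.*

*Proof.* The case $j=0$ is trivial. We use induction and the identity $s_j=(2^{j+1}+2)s_{j-1}$. Write vectors as pairs $(u,v)$ of halves.

Suppose that the orbit contains the line through $(u,v)$, with $u,v\ne0$. By (4), it contains the line through $(gu,Qgv)$ for all $g\in\mathcal C_{j-1}$ and $Q\in E_{j-1}$. Choose $s_{j-1}$ elements $g$ for which the lines through $gu$ are distinct. For each of them, the vectors $Qgv$ span $\mathbb C^{2^{j-1}}$ and are closed under multiplication by $\mathrm i$, so there are at least $2^{j+1}$ of them. The orbit therefore contains

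$$\text{at least }2^{j+1}s_{j-1}\text{ lines with the same ratio }\|u\|/\|v\|.\tag{5}$$

Now let $w$ span a line in the orbit. The matrix $ww^*$ is not scalar, so $w^*Qw\ne0$ for some nonscalar Pauli matrix $Q$. By transitivity, we may change $w$ within the orbit so that $Q=Z\otimes I$. Then $w=(u,v)$ with $\|u\|\ne\|v\|$. Applying $X\otimes I$ shows that the orbit also contains the line through $(v,u)$.

If both halves are nonzero, apply (5) to these two different ratios. This gives $2^{j+2}s_{j-1}\ge s_j$ lines.

Otherwise, say $v=0$. The vectors $(gu,0)$ and $(0,gu)$ give at least $2s_{j-1}$ lines. Applying $H\otimes I$ gives the line through $(u,u)$, so (5) supplies $2^{j+1}s_{j-1}$ more. The total is at least $s_j$. ∎

*Proof of Theorem 4.1(b).* Let $\mathcal C_{k-1}$ act on $\mathbb Q(\mathrm i)^{2^{k-1}}\cong\mathbb Q^{2^k}$. The group contains the scalar $\mathrm i$, so every invariant real subspace is complex. It is therefore irreducible over $\mathbb R$. By Lemma C.1, every nonzero vector has at least $4s_{k-1}=2\beta_k$ images. ∎

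## D. Short Orbits over $\mathbb C$

For a finite group $H$ acting linearly or projectively on a nonzero complex space, let $\ell(H)$ be the size of its smallest orbit on lines. For a finite irreducible $K\le\mathrm{PGL}(U)$, let $\mathcal N(K)$ be its normalizer in $\mathrm{PGL}(U)$.

By Schur's lemma, taking commutators of lifts embeds the centralizer of $K$ in $\operatorname{Hom}(K,\mathbb C^\times)$. Hence $\mathcal N(K)$ is finite, and it embeds in $\operatorname{Aut}(K)$ when $K$ is perfect.

### D.1. Reduction by a Normal Subgroup

**Lemma D.1.** *Let $H\le\mathrm{GL}(U)$ be finite and $K\trianglelefteq H$. Suppose that $U$ has $f$ isotypic components under $K$. Write one of them as $U_1\otimes U_2$, where $K$ is irreducible on $U_1$ and trivial on $U_2$. Let $K_1$ be the image of $K$ in $\mathrm{PGL}(U_1)$. Then*

$$\ell(H)\le f\cdot\ell(\mathcal N(K_1))\cdot\ell(H_2)$$

*for some finite $H_2\le\mathrm{PGL}(U_2)$.*

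*Proof.* The stabilizer of the component has index at most $f$. It normalizes $\operatorname{End}(U_1)\otimes I$, so its elements act as products $h_1\otimes h_2$. The classes of the $h_1$ lie in $\mathcal N(K_1)$, and those of the $h_2$ form a finite group $H_2$. Take the tensor product of lines from the two shortest orbits. ∎

**Proposition D.2.** *There is an absolute constant $C\ge1$ with the following properties. Let $d=\dim U$ and $x=\log d$.*

(a) *Every finite $H\le\mathrm{PGL}(U)$ satisfies $\log\ell(H)\le\psi(x):=\frac12x^2+Cx$.*

(b) *Let $K\le\mathrm{PGL}(U)$ be finite and irreducible. If $K$ is elementary abelian of odd order, or a direct product of nonabelian simple groups, then*

$$\log\ell(\mathcal N(K))\le0.46x^2+Cx.$$

We prove both statements together by induction on $d$, in Sections D.2–D.4. The case $d=1$ is trivial, so assume $x\ge1$. Note that $\psi$ is increasing and superadditive on $[0,\infty)$, and that $\psi(x)\ge x$.

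### D.2. Simple Groups

First let $K=S$ be nonabelian simple, so that $S\le\mathcal N(S)\le\operatorname{Aut}(S)$. Let $\widetilde S\le\mathrm{SL}(U)$ be its perfect lift. We use the classification of finite simple groups. The orders, outer automorphism groups, Schur multipliers, minimal permutation degrees and Landazuri–Seitz degree bounds quoted below are tabulated in Kleidman and Liebeck (1990, §§5.1–5.3).

Fix a sufficiently large absolute constant $m_0$. Its choice will not depend on $C$.

**Small groups and bounded rank.** Any finite list of groups satisfies (b) once $C$ is large. This covers the sporadic groups, the Tits group and $A_m$ for $m<m_0$. For groups of Lie type over $\mathbb F_q$ of rank at most $m_0$, we have $|\operatorname{Aut}(S)|\le q^{O(1)}$. With finitely many exceptions, also $d\ge(q-1)/2$. Hence $|\operatorname{Aut}(S)|\le d^C$ for large $C$.

**Alternating groups.** Let $S=A_m$ with $m\ge m_0$. If $3x\ge m^{2/3}$, then

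$$\log|\operatorname{Aut}(S)|\le m\log m\le0.46x^2.$$

So assume $3x<m^{2/3}$. For $l\ge5$, the preimage $\widetilde A_l$ of $A_l$ in $\widetilde S$ is $A_l$ or its nonsplit double cover. In particular, it is perfect.

Suppose that $l\ge8$ and that $\widetilde A_l$ preserves a subspace on which it does not act by scalars. A lift of the $3$-cycle on the last three letters is then nonscalar on this subspace. This lift commutes with $\widetilde A_{l-3}$, because the commutator defines a homomorphism from a perfect group to the scalars. Its smallest nonzero eigenspace there is thus $\widetilde A_{l-3}$-invariant and has at most half the dimension.

Start from $U$ and repeat this step. After at most $x$ steps, some $\widetilde A_l$ with $l\ge m-3x$ acts by scalars on a nonzero subspace. Being perfect, it acts trivially there. Hence the center of $\widetilde S$ is trivial, and $U$ is an ordinary representation of $A_m$ with a nonzero $A_l$-fixed vector.

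Let $U$ be a constituent of the Specht module $S^\lambda$. After conjugating the partition $\lambda$ if necessary, $S^\lambda$ has a nonzero $S_l$-fixed vector. The branching rule gives

$$1\le u:=m-\lambda_1\le3x<m^{2/3}.$$

So $\lambda$ is not self-conjugate. It follows that $U=S^\lambda$ and that $\mathcal N(S)$ is the image of $S_m$.

To obtain standard tableaux of shape $\lambda$, put $1,\dots,u$ at the start of the first row and choose any $u$ of the other entries for the lower rows. Therefore

$$d\ge\binom{m-u}{u}\ge(m^{1/3}-1)^u\ge m^{u/4}.$$

By the branching rule, $S_{m-u}$ fixes a nonzero vector. Its orbit has at most $m^u\le d^4$ elements, which proves (b) for $C\ge4$.

**Classical groups of large rank.** These are the groups in the following table, with $m\ge m_0$. In the first row, $R$ is the stabilizer of a subspace of dimension $h=\lfloor m/2\rfloor$. In the other rows, $R$ is the stabilizer of a maximal totally isotropic or totally singular subspace, of dimension $h$. The last column describes an elementary abelian unipotent subgroup $Q\trianglelefteq R$. The two logarithms are given up to $O(m)$.

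| $S$ | $D$ | $\log_q\lvert S\rvert$ | $\log_q[S:R]$ | $h$ | $Q$ |
|---|---|---|---|---|---|
| $\mathrm{PSL}_m(q)$ | $m\log q$ | $m^2$ | $m^2/4$ | $\lfloor m/2\rfloor$ | $h\times(m-h)$ matrices |
| $\mathrm{PSU}_m(q)$ | $m\log q$ | $m^2$ | $m^2/4$ | $\lfloor m/2\rfloor$ | Hermitian $h\times h$ |
| $\mathrm{PSp}_{2m}(q)$, $q$ odd | $m\log q$ | $2m^2$ | $m^2/2$ | $m$ | symmetric $h\times h$ |
| $\mathrm{Sp}_{2m}(q)$, $q$ even; $\Omega_{2m+1}(q)$; $\mathrm P\Omega^\pm_{2m}(q)$ | $2m\log q$ | $2m^2$ | $m^2/2$ | $m$ or $m-1$ | alternating $h\times h$ |

The Landazuri–Seitz bounds give $x\ge D-5\log q$ in every row. Also $|\operatorname{Out}(S)|\le q^{O(1)}$. Since $2/\log3<1.3$ and $1/(2\log3)<0.32$, for large $m_0$ we obtain

$$D\le1.01x,\qquad\log|\operatorname{Aut}(S)|\le1.3D^2,\qquad\log[\operatorname{Aut}(S):R]\le0.32D^2.\tag{6}$$

If $D\le x/2$, the middle inequality proves (b). Assume from now on that $x/2\le D\le1.01x$.

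Put $q'=q^2$ in the unitary case and $q'=q$ otherwise. A Levi subgroup of $R$ contains an image of $\mathrm{SL}_h(q')$. It acts on $Q$ by left multiplication in the first row and by congruence in the others, with no trivial composition factor. So it fixes no nontrivial character of $Q$. Every proper subgroup of $\mathrm{SL}_h(q')$ has index at least $(q')^{h-1}\ge2^{0.49D}$. Thus every nontrivial character of $Q$ has at least $2^{0.49D}$ images under $R$.

In large rank, the Schur multiplier of $S$ has order prime to $q$. Hence $Q$ lifts canonically to $\widetilde S$, and $R$ permutes its joint eigenspaces in $U$. Choose a nonzero eigenspace $Y$ for a nontrivial character. Then

$$\log\dim Y\le x-0.49D.$$

The subspace $Y$ has at most $d$ images under $R$, and so at most $d\,[\operatorname{Aut}(S):R]$ images under $\mathcal N(S)$. Apply (a) inductively to its stabilizer acting on $Y$. By (6),

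$$\log\ell(\mathcal N(S))\le0.32D^2+\tfrac12(x-0.49D)^2+x+Cx.$$

The sum of the first two terms is convex in $D$. It is below $0.366x^2$ at $D=x/2$ and below $0.455x^2$ at $D=1.01x$. For large $m_0$ we also have $x\le0.005x^2$. This proves (b) for simple groups.

### D.3. Products and Elementary Abelian Groups

Let $K=K_1\times\dots\times K_t$, with $t\ge2$ and each $K_i$ nonabelian simple. The perfect lifts of the factors commute, so $U=U_1\otimes\dots\otimes U_t$ with $K_i$ irreducible on $U_i$. An element of $\mathcal N(K)$ permutes the $K_i$, and hence the algebras $\operatorname{End}(U_i)$. It is therefore a tensor product of isomorphisms between the projective representations $(K_i,U_i)$.

For each isomorphism type of these pairs, choose a shortest orbit of $\mathcal N(K_i)$ and transport it to the other pairs of that type. The tensor products of the chosen lines form an $\mathcal N(K)$-invariant set. With $x_i=\log\dim U_i$, the logarithm of its size is at most

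$$\sum_i(0.46x_i^2+Cx_i)\le0.46x^2+Cx.$$

Next let $K$ be an irreducible elementary abelian $p$-group. Commutators of lifts define an alternating form on $K$, which is nondegenerate by Schur's lemma. Thus $K\cong\mathbb F_p^{2j}$ and $d=p^j$. There are $\prod_{i=1}^j(p^i+1)$ Lagrangian subspaces, and each has exactly $d$ joint eigenlines. The normalizer permutes all these lines, so

$$\log\ell(\mathcal N(K))\le\frac{x^2}{2\log p}+3x.\tag{7}$$

For odd $p$, this completes the proof of (b).

### D.4. The General Bound

If $H$ is reducible, apply induction to a proper invariant subspace. Otherwise lift $H$ to its preimage in $\mathrm{SL}(U)$, and apply Lemma D.1 to the preimage of a minimal normal subgroup $K$ of $H$. By Clifford's theorem, $d=fab$ with $a=\dim U_1$ and $b=\dim U_2$. Since $K\ne1$, we have $b<d$.

If also $a<d$, induction gives

$$\log\ell(H)\le\log f+\psi(\log a)+\psi(\log b)\le\psi(x).$$

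If $a=d$, then $K$ is irreducible and $H\le\mathcal N(K)$. A minimal normal subgroup is elementary abelian or a direct product of nonabelian simple groups. So (a) follows from (7) or (b). This completes the proof of Proposition D.2. ∎

## E. Short Orbits over $\mathbb Q$

### E.1. Descent

**Lemma E.1.** *If a finite $P\le\mathrm{GL}(n,\mathbb Q)$ has an orbit of $t$ complex lines, then it has an orbit of at most $n^3t$ rational lines. In particular, it has an orbit of at most*

$$2^{\frac12(\log n)^2+(C+3)\log n}\tag{8}$$

*rational lines.*

*Proof.* Assume $n\ge2$. The stabilizer of a line in the complex orbit acts on it by a character of some order $e$. A primitive $e$-th root of unity is then an eigenvalue of a rational $n\times n$ matrix. Thus $\sqrt{e/2}\le\varphi(e)\le n$, where $\varphi$ is Euler's function, and $e\le2n^2\le n^3$.

The kernel of the character has index $et$ in $P$. It fixes a nonzero complex vector, and hence a nonzero rational vector. The bound (8) now follows from Proposition D.2(a). ∎

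### E.2. Primitive Groups

An irreducible group is **primitive** if it permutes the summands of no nontrivial direct sum decomposition. We use three standard results.

* **Hall's theorem** (Aschbacher, 2000, 23.9). A finite $p$-group whose characteristic abelian subgroups are all cyclic is a central product $E_0\circ R$. Here $E_0$ is trivial or extraspecial. Either $R$ is cyclic, or $p=2$ and $R$ is dihedral, semidihedral or generalized quaternion of order at least $16$.
* **The generalized Fitting subgroup** (Aschbacher, 2000, §31). The largest normal $p$-subgroups $O_p(P)$ and the components of $P$ (its subnormal quasisimple subgroups) commute pairwise. Their product $F^*(P)$ contains its own centralizer.
* **Jordan's theorem.** A finite subgroup of $\mathrm{GL}(a,\mathbb C)$ has a normal abelian subgroup of index bounded in terms of $a$.

**Proposition E.2.** *There is $k_1$ such that, for $k\ge k_1$ and $2^k\le n<2^{k+1}$, every finite $P\le\mathrm{GL}(n,\mathbb Q)$ that is irreducible and primitive over $\mathbb Q$ has an orbit of at most $\beta_k$ rational lines.*

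*Proof.* Put $V=\mathbb Q^n$. By Clifford's theorem and primitivity, $V$ is isotypic over $\mathbb Q$ for every $K\trianglelefteq P$. The complex irreducible constituents of $K$ are therefore Galois conjugate. They are all faithful and have a common degree $a(K)$. In particular, every abelian normal subgroup is cyclic, of order at most $2n^2$. Hall's theorem thus applies to each $O_p(P)$.

Call a subgroup a **factor** if it is a nontrivial $O_p(P)$ or the product of a $P$-conjugacy class of components. The factors are normal, commute pairwise, and generate $F^*(P)$. Put $a_0=2^{25(C+4)}$.

**Case 1: every factor has $a(K)\le a_0$.** We show that $|P|\le n^{O(1)}$, which is below $\beta_k$ for large $k$.

The center $Z$ of $F^*(P)$ has order at most $2n^2$, and $P/Z$ embeds in the product of the automorphism groups of the factors. The abelian factors generate a cyclic normal subgroup, so together they contribute at most $2n^2$.

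An irreducible constituent of $F^*(P)$ has degree $\prod_K a(K)\le n$, so at most $\log n$ factors are nonabelian. If $K$ is a product of components, Jordan's theorem bounds $|K/Z(K)|$. Since $K$ is perfect, this bounds $|K|$. These factors together contribute $O(1)^{\log n}=n^{O(1)}$.

A nonabelian $O_p(P)$ has $p\le a_0$, so there are boundedly many of these. By Hall's theorem, each has a cyclic subgroup of bounded index. That subgroup has prime-power order, and so has order at most $2n$. Each such factor therefore has order $O(n)$ and boundedly many generators, and hence $n^{O(1)}$ automorphisms.

**Case 2: some factor $K\ne O_2(P)$ has $a(K)>a_0$.** On an irreducible constituent, the projective image of $K$ is a direct product of nonabelian simple groups or, by Hall's theorem, elementary abelian of odd order.

Put $\nu=\log n$, $x=\log a(K)$ and $y=\nu-x$. Apply Lemma D.1 to $V\otimes\mathbb C$, where $f\dim U_2=2^y$. Proposition D.2 and Lemma E.1 give an orbit of rational lines whose size has logarithm at most

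$$0.46x^2+\tfrac12y^2+(C+3)\nu\le\tfrac12\nu^2-0.04x\nu+(C+3)\nu\le\tfrac12\nu^2-\nu.$$

Since $k>\nu-1$, this is at most $k(k+1)/2\le\log\beta_k$.

**Case 3: $a(O_2(P))>a_0$.** Write $O_2(P)=E_0\circ R$ as in Hall's theorem, with $|E_0|=2^{1+2j}$. Then $j\ge\log a_0-1\ge4C+21$.

We choose a characteristic subgroup $E$ of $O_2(P)$. If $|R|\le2$, take the whole group, which is extraspecial. If $R$ is cyclic of order at least $4$, take the elements of order dividing $4$; they form $E_0\circ C_4$. If $R$ is nonabelian, first pass to the centralizer of the Frattini subgroup. This replaces $R$ by its cyclic subgroup of index two, and the previous choice applies.

Thus $E\trianglelefteq P$, and the central involution of $E$ acts on $V$ as $-1$. Let $A$ be a maximal elementary abelian subgroup of $E$. Every element of $A\setminus\{\pm1\}$ is conjugate in $E$ to its negative, so it has trace zero. Hence $V$ splits into $|A|/2$ rational joint eigenspaces for $A$, all of dimension $e=2n/|A|$.

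Let $\mathcal F$ be the set of these eigenspaces as $A$ varies. It is $P$-invariant. For extraspecial $E$, the subgroups $A$ correspond to the maximal totally singular subspaces of the quadratic space $E/Z(E)$. For $E_0\circ C_4$, they correspond to the Lagrangian subspaces of $E/Z(E)$. The standard counts give the following table, which also defines $l$ and $\delta$.

| $E$ | $\lvert A\rvert$ | Number of $A$ | $l$ | Bound on $\lvert\mathcal F\rvert$ | $\delta$ |
|---|---|---|---|---|---|
| $2_+^{1+2j}$ | $2^{j+1}$ | $\prod_{i=0}^{j-1}(2^i+1)$ | $j$ | $2\beta_l$ | $1$ |
| $E_0\circ C_4$ | $2^{j+1}$ | $\prod_{i=1}^{j}(2^i+1)$ | $j+1$ | $\beta_l/2$ | $2$ |
| $2_-^{1+2j}$ | $2^{j}$ | $\prod_{i=2}^{j}(2^i+1)$ | $j+1$ | $\beta_l/12$ | $4$ |

In each row, $e=\delta n/2^l$. Moreover, $\delta$ divides $e$. In the second row, the center of $E$ makes each eigenspace a vector space over $\mathbb Q(\mathrm i)$. In the third, a subgroup $Q_8$ centralizes $A$ and makes each eigenspace a module over the rational Hamilton quaternions. Therefore $2^l$ divides $n$, and $l\le k$.

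Suppose first that $l<k$, and put $u=k-l\geq1$. Then $e<2^{u+3}$. Apply (8) to the stabilizer of a member of $\mathcal F$. This gives a $P$-orbit of at most

$$2\beta_l\cdot2^{(u+3)^2/2+(C+3)(u+3)}\le\beta_l\,2^{u^2/2+(4C+21)u}\le\beta_l\,2^{u^2/2+lu}\le\beta_k$$

lines. The last inequality follows from (1).

Finally, suppose that $l=k$. Then $n=2^k$ and $e=\delta$. Fix a $P$-invariant lattice $L$ and a $P$-invariant inner product. The lines through the minimal vectors of the lattices $L\cap Y$, for $Y\in\mathcal F$, form a $P$-invariant set.

* If $\delta=4$, each $L\cap Y$ has at most $24$ minimal vectors, by the lattice kissing bound in dimension four (Conway and Sloane, 1999, Ch. 1). There are at most $12\cdot\beta_k/12=\beta_k$ lines in total.
* If $\delta=2$, each $L\cap Y$ is a planar lattice with a rotation of order four, so it has four minimal vectors. There are at most $2\cdot\beta_k/2=\beta_k$ lines in total.
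* If $\delta=1$, then $\mathcal F$ consists of at most $2\beta_k$ lines, and it suffices to show that $P$ is not transitive on them. By comparing characters, identify $V$ with $(\mathbb Q^2)^{\otimes k}$ so that $E$ is generated by the matrices $X,Z$ of Appendix C on each tensor factor. Since $E$ is absolutely irreducible, the invariant inner product is a multiple of the standard one. So $P$ preserves the class of $\|v\|^2$ modulo rational squares, and this class depends only on the line $\mathbb Qv$. The lines through $(1,0)^{\otimes k}$ and $(1,1)\otimes(1,0)^{\otimes(k-1)}$ belong to $\mathcal F$ and have the distinct classes $1$ and $2$.

In every case there is an orbit of at most $\beta_k$ lines. ∎

### E.3. Proof of Theorem 4.1(a)

Pass to an irreducible subspace. Decompose it into the largest possible number $t\ge1$ of summands permuted by $P$. The stabilizer of a summand has index $t$ and acts on it irreducibly and primitively. Let the dimension of the summand lie in $[2^l,2^{l+1})$, so that $t<2^{k+1-l}$.

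If $l=k$, then $t=1$ and Proposition E.2 applies directly. If $k_1\le l<k$, it gives an orbit of size at most

$$t\beta_l\le2^{k+1}\frac{\beta_l}{2^l}\le4\beta_{k-1}\le\beta_k.$$

If $l<k_1$, then (8) gives an orbit of size $O(2^k)$, which is below $\beta_k$ for large $k$. ∎

## F. Proof of the Dimension Formula

For a finite group $P$ acting on a rational space $V$, let $N(P,V)$ be the least rank of a Weyl group for which (3) has an injective solution on $V\otimes\mathbb R$. Define $N_\square(P,V)$ in the same way, allowing only the groups $W(B_N)$.

By Theorem 3.2 and Proposition 3.3, the maxima of these quantities over $\dim V=n$ are $N(n)$ and $N_\square(n)$. Both quantities are subadditive on direct sums and do not increase on passing to an invariant subspace. In particular, $N(n)$ and $N_\square(n)$ are nondecreasing.

### F.1. Upper Bound

Let $V$ be irreducible. An orbit of $t$ lines in $V^*$ spans $V^*$, and it carries an invariant set of forms $\pm\omega_1,\dots,\pm\omega_t$. Hence $N_\square(P,V)\le t$. Theorem 4.1(a) gives

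$$N_\square(P,V)\le\beta_l\qquad\text{if }\dim V<2^{l+1}\text{ and }l\ge k_0.\tag{9}$$

Recall that $\beta_l/2^l$ is nondecreasing and unbounded. For large $k$, every irreducible $V$ of dimension less than $2^k$ therefore satisfies

$$N_\square(P,V)\le\frac{\beta_{k-1}}{2^{k-1}}\dim V.\tag{10}$$

Now let $V$ be arbitrary, of dimension $2^k+m$ with $0\le m<2^k$. If all its irreducible summands have dimension less than $2^k$, then (10) gives $N_\square(P,V)\le4\beta_{k-1}\le\beta_k$. Otherwise one summand has dimension at least $2^k$. It needs at most $\beta_k$ coordinates by (9), and its complement has dimension at most $m$. Thus

$$N(2^k+m)\le\beta_k+N(m),\qquad N_\square(2^k+m)\le\beta_k+N_\square(m).\tag{11}$$

From (10) we also obtain

$$N(m)\le N_\square(m)\le2\beta_{k-1}\le\beta_k-1.\tag{12}$$

### F.2. Lower Bound

**Lemma F.1.** *Let $k\ge4$, and let $(P_1,V_1)$ be the group of Theorem 4.1(b). For every finite group $P_2$ acting on a rational space $V_2$, possibly zero,*

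$$N(P_1\times P_2,V_1\oplus V_2)\ge\min\{2\beta_k-1,\ \beta_k+N(P_2,V_2)\}.$$

*The same inequality holds for $N_\square$.*

*Proof.* Extend scalars to $\mathbb R$. An invariant inner product identifies $V_1$ with its dual, so every nonzero linear form on $V_1$ has at least $2\beta_k$ images under $P_1$. Suppose that an injective $J_0$ satisfies (3) for a Weyl group $W$ of rank $N<2\beta_k-1$.

Choose an irreducible component of the root system on whose span $J_0V_1$ has nonzero projection. The kernel of this projection in $V_1$ is $P_1$-invariant, and hence zero. The component therefore has rank $\rho\ge2^k>8$, so it is of classical type.

In type $A_\rho$, the Weyl group permutes $\rho+1$ coordinate forms. By (3), their pullbacks to $V_1$ form an invariant set, and this set contains a nonzero form. Then $\rho+1\ge2\beta_k$, contrary to the bound on $N$.

The type is therefore $B_\rho$, $C_\rho$ or $D_\rho$, and $W$ acts on this component by signed permutations of $\rho$ coordinates. Let $I$ be the set of these coordinates that do not vanish on $J_0V_1$. Their pullbacks to $V_1$, taken with both signs, form an invariant set of nonzero forms. Hence $|I|\ge\beta_k$.

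Every coordinate in $I$ vanishes on $J_0V_2$. Otherwise its pullback would be $(\omega_1,\omega_2)$ with both parts nonzero. The signed pullbacks would then include

$$\pm(\omega_1\circ A,\ \omega_2),\qquad A\in P_1.$$

These are at least $4\beta_k$ distinct forms, so $\rho\ge2\beta_k$, again a contradiction.

Each element $w$ in (3) preserves $J_0V_1$, and hence preserves $I$. Delete the coordinates in $I$, and replace the chosen component by $B_{\rho-|I|}$. The restriction of $J_0$ to $V_2$ remains injective and satisfies (3) for $P_2$ and the new Weyl group. Thus $N-|I|\ge N(P_2,V_2)$.

If $W=W(B_N)$, the new group is $W(B_{N-|I|})$. This proves the statement for $N_\square$ as well. ∎

*Proof of Theorem 3.4.* Taking $V_2=0$ in Lemma F.1 gives $N(2^k)\ge\beta_k$ for every $k\ge4$.

For large $k$ and $0\le m<2^k$, choose $(P_2,V_2)$ of dimension $m$ attaining $N(m)$. Lemma F.1 and (12) give $N(2^k+m)\ge\beta_k+N(m)$, and (11) gives equality. The same argument applies to $N_\square$.

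Let $k_*$ be a threshold from which both recursions hold. Removing the leading binary digit repeatedly yields

$$N(n)=\sum_{k\ge k_*}\varepsilon_k\beta_k+N(n\bmod2^{k_*}),$$

and likewise for $N_\square$. The remaining assertions follow. ∎
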